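# Order-Sharp Thresholds for Row-Norm Constraints in Nonconvex Low-Rank Matrix Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Wang, Yu and Gu (2018) analyzed factorized low-rank recovery under a bound on the largest row norm of the factors, and asked which other constraints admit a similar theory. We answer this question for the mixed-norm constraints $\|Z\|_{2,q}\le\alpha$, of which theirs is the case $q=\infty$.

Consider $d\times d$ matrices of rank $r\le d/2$, and losses with restricted convexity and smoothness constants $\mu$ and $L$. Let the balancing weight be $(L+\mu)/4$, and let $\alpha$ be $\rho\ge1$ times the norm of the true factors. Up to absolute constants, the largest value of $(L-\mu)/(L+\mu)$ that excludes spurious local minima in all noiseless problems is $1$ for $q\ge2$, and $\min\{1,\rho^2d^{1-2/q}/\sqrt r\}$ for $1\le q<2$. The counterexamples work for every balancing weight.

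The failure also occurs with random data. In Gaussian sensing of a rank-one matrix of fixed sparsity, a valid $\ell_1$ constraint with fixed $\rho$ raises the sample size beyond which the landscape is benign from $O(d)$ to $\Theta(d^3)$.

## 1. Introduction

A standard way to estimate a rank-$r$ matrix $X^*\in\mathbb R^{d\times d}$ is to minimize a loss $\mathcal F$ over products $UV^\top$ with $U,V\in\mathbb R^{d\times r}$. Prior knowledge then enters as a constraint on the stacked factor $Z=[U;V]$:

$$\min_{Z\in\mathcal D}\ \mathcal G(Z)=\mathcal F(UV^\top)+\frac\gamma4\|U^\top U-V^\top V\|_F^2 .\tag{1.1}$$

Zhang et al. (2018) take $\mathcal D$ to be the incoherence ball $\{\|Z\|_{2,\infty}\le\alpha\}$. Their Theorem 3.8 states that all local minima of (1.1) are accurate when the restricted condition number $L/\mu$ is below $18/17$ and $\gamma$ is suitably chosen. They expect their Lagrangian technique to handle other inequality constraints, and list this extension as an open problem.

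The incoherence ball is one end of a family, obtained by bounding the $\ell_q$ norm of the vector of row norms. The case $q=2$ is the factored form of a nuclear norm bound, and $q=1$ is the usual constraint for row sparsity. All these sets are convex and invariant under the rotations $Z\mapsto ZR$. We show that a dimension-free guarantee holds down to $q=2$ and no further, and we determine how it degrades below that exponent.

### 1.1. Contributions

Write $\delta=(L-\mu)/(L+\mu)$, and let $\rho$ be the ratio of the constraint radius to the norm of the true factors.

- For $1\le q<2$, $d\ge2r$ and every $\gamma\ge0$, we construct spurious local minima whenever $5\rho^2d^{1-2/q}/\sqrt r<\delta<1$. The loss is quadratic and well conditioned on the whole matrix space.
- For $\gamma=(L+\mu)/4$, we prove that this construction is optimal up to an absolute constant, simultaneously in $d,r,q$ and $\rho$. For $2\le q\le\infty$, it suffices that $\delta$ be below an absolute constant. We also determine the order of the worst-case noise amplification.
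- For Gaussian sensing of a rank-one matrix of unit norm and fixed sparsity, with $q=1$ and $\gamma=1/2$, we show that spurious local minima exist with high probability for sample sizes from order $d$ up to order $d^3/\alpha^4$. They are absent above both orders.

### 1.2. Related Work

Without constraints, benign landscapes were established by Bhojanapalli et al. (2016), Park et al. (2017) and Ge et al. (2017). The sharp threshold at the exact rank is $\delta=1/2$ (Zhang, 2021). McRae & Zhang (2026) extend it to rectangular factorizations, general losses and the squared Frobenius penalty on the factors. This is the penalized counterpart of our case $q=2$.

The closest negative result is that of Zhang (2025), who shows that nonnegativity constraints create spurious local minima for every $\delta>0$, using specially designed measurements. His constraint breaks the sign and rotation symmetry of the factors. Ours preserve that symmetry and have a positive threshold, whose order we determine. We also obtain failure under Gaussian measurements. Our deterministic loss borrows a device from his construction: a rank-two perturbation of the identity that couples $X^*$ to an orthogonal matrix direction.

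Sparsity constraints on the factors are known to work from a good initialization (Chen & Wainwright, 2015; Soltanolkotabi, 2019). Our results concern the global landscape.

Our positive result uses the symmetric lifting of Park et al. (2017) and Ge et al. (2017), and the Lagrangian viewpoint of Zhang et al. (2018). Those analyses compare $Z$ with the nearest rotation of the true factor. We project $Z$ onto the *convex hull* of these rotations, which yields a direction of negative curvature for an arbitrary convex constraint containing them.

### 1.3. Organization and Notation

Section 2 sets up the problem. Sections 3 and 4 state the general results and their applications, and Section 5 concludes. The main proofs are in the appendices.

An unadorned $\|\cdot\|$ is the Frobenius or Euclidean norm, and $\|\cdot\|_{\rm op}$ is the spectral norm. The Schatten 4-norm is $\|A\|_{S_4}=\|AA^\top\|^{1/2}$, and it satisfies $\|AB\|\le\|A\|_{S_4}\|B\|_{S_4}$. If $Z$ has rows $z_i$, then $\|Z\|_{2,q}$ is the $\ell_q$ norm of $(\|z_i\|)_i$. The letters $c,C$ denote positive absolute constants.

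## 2. Low-Rank Matrix Recovery with Mixed-Norm Constraints

### 2.1. Generic Framework

Let $X^*=\overline U\Sigma^*\overline V^\top$ be a compact singular value decomposition of rank $r$, and put $Z^*=[\overline U;\overline V](\Sigma^*)^{1/2}$. For $1\le q\le\infty$ we study

$$\min\ \mathcal G(Z)\quad\text{subject to}\quad\|Z\|_{2,q}\le\alpha,\qquad \alpha=\rho\|Z^*\|_{2,q},\quad\rho\ge1.\tag{2.1}$$

The true factor is therefore feasible. Our results are expressed through

$$\theta=\begin{cases}1,&2\le q\le\infty,\\[2pt] \min\{1,\ \rho^2d^{1-2/q}/\sqrt r\},&1\le q<2.\end{cases}\tag{2.2}$$

### 2.2. Specific Examples

**Matrix denoising.** This is noisy matrix completion with every entry observed. For a noise matrix $X_{\rm noise}$, the loss is

$$\mathcal F(X)=\tfrac12\|X-X^*-X_{\rm noise}\|^2.\tag{2.3}$$

**Gaussian matrix sensing.** For matrices $A_1,\dots,A_n$ with independent standard Gaussian entries, the loss is

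$$\mathcal F(X)=\frac1{2n}\sum_{l=1}^n\langle A_l,X-X^*\rangle^2.\tag{2.4}$$

## 3. Results for Generic Framework

We use the same conditions on the loss as Zhang et al. (2018), in deterministic form.

**Condition 3.1 (Restricted strong convexity and smoothness).** The loss $\mathcal F$ is $C^2$, and $0<\mu\le L$. For all $X,X'$ of rank at most $6r$,

$$\frac\mu2\|X'-X\|^2\le\mathcal F(X')-\mathcal F(X)-\langle\nabla\mathcal F(X),X'-X\rangle\le\frac L2\|X'-X\|^2 .$$

**Condition 3.2 (Noise level).** $\|\nabla\mathcal F(X^*)\|_{\rm op}\le\epsilon$.

When $\epsilon=0$, the point $Z^*$ is a global minimizer, and every local minimizer with $UV^\top\ne X^*$ is spurious. We begin with the counterexample.

**Theorem 3.3.** Let $1\le q<2$ and $d\ge2r$. Suppose $X^*$ has at most $d/2$ nonzero rows and at most $d/2$ nonzero columns, and put

$$\zeta=\frac{\alpha^2d^{1-2/q}}{\sqrt r\,\|X^*\|}.$$

There is a feasible point $\widehat Z=[\widehat U;\widehat V]$ with $\langle\widehat U\widehat V^\top,X^*\rangle=0$ that has the following properties.

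(a) For every $\delta\in(\zeta,1)$ there is a quadratic loss with $\nabla\mathcal F(X^*)=0$ and all Hessian eigenvalues in $[1-\delta,1+\delta]$, such that $\widehat Z$ is a local minimizer of (2.1) for every $\gamma\ge0$.

(b) There is a loss (2.3) with $0<\sqrt r\,\|X_{\rm noise}\|_{\rm op}\le2\zeta\|X^*\|$, such that $\widehat Z$ is a local minimizer of (2.1) for every $\gamma\ge0$.

The next theorem gives the matching guarantee.

**Theorem 3.4.** There are absolute constants $c,C>0$ with the following property. Let $1\le q\le\infty$, assume Conditions 3.1 and 3.2, and set $\gamma=(L+\mu)/4$. If $(L-\mu)/(L+\mu)\le c\theta$, then every local minimizer of (2.1) satisfies

$$\|UV^\top-X^*\|\le\frac{C\sqrt r\,\epsilon}{\mu\theta}.$$

Fix $d,r,q,\rho$, and set $\mu=1-\delta$, $L=1+\delta$, $\gamma=1/2$ and $\epsilon=0$. Let $\delta^\star$ be the supremum of those $\delta\in[0,1)$ for which no instance of (2.1) satisfying Conditions 3.1 and 3.2 has a spurious local minimizer.

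**Corollary 3.5.** If $d\ge2r$, then $c\theta\le\delta^\star\le5\theta$.

*Proof.* The lower bound is Theorem 3.4, and the upper bound is trivial when $\theta=1$. Otherwise take $X^*=\mathrm{diag}(1,t,\dots,t,0,\dots,0)$ of rank $r$. As $t\downarrow0$, we have $\|Z^*\|_{2,q}^2/\|X^*\|\to2^{2/q}\le4$. Hence $\zeta\le5\theta$ for small $t$, and Theorem 3.3(a) applies. ∎

**Remark 3.6.** For fixed $q<2$ and $\rho$, no dimension-free bound $L/\mu<1+c$ suffices, whatever the choice of $\gamma$. For instance, with $q=r=\rho=1$, the bound $18/17$ fails once $d>140$. The failure does not need a nonsmooth constraint, since the ball is strictly convex with $C^1$ boundary for $1<q<2$. It does not need ill-conditioning either, since $X^*=\mathrm{diag}(I_r,0)$ gives $\zeta\le4\rho^2(d/r)^{1-2/q}$. For $\rho=1$ and large $r$, the threshold jumps at $q=2$, from order $r^{-1/2}$ to order one.

A perfectly conditioned, noiseless loss does not distinguish between these constraints.

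**Proposition 3.7.** Let $\mathcal D$ be any closed convex set containing $Z^*R$ for every orthogonal $R$. Assume Conditions 3.1 and 3.2 with $L=\mu$ and $\epsilon=0$, and set $\gamma=\mu/2$. Then every local minimizer of (1.1) satisfies $UV^\top=X^*$.

**Remark 3.8.** Lemma 3.4 of Zhang et al. (2018) asserts that the Lagrangian Hessian is nonnegative on all linearized feasible directions. The general theory gives this only on the critical cone, as the minimization of $-z^4$ over $z^2\le1$ shows. Our proof uses only critical directions, so the case $q=\infty$ of Theorem 3.4 does not depend on that lemma. We have not optimized $c$, and we do not claim to improve the number $18/17$.

## 4. Implications for Specific Examples

### 4.1. Results for Matrix Denoising

**Corollary 4.1.** Fix $d\ge2r$, $q$ and $\rho$, and consider (2.1) with loss (2.3) and $\gamma=1/2$. The supremum of

$$\frac{\|UV^\top-X^*\|}{\sqrt r\,\|X_{\rm noise}\|_{\rm op}}$$

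over rank-$r$ matrices $X^*$, nonzero noise matrices and local minimizers lies between $1/(10\theta)$ and $C/\theta$.

*Proof.* The upper bound is Theorem 3.4. If $\theta<1$, apply Theorem 3.3(b) to the matrix used in Corollary 3.5. If $\theta=1$, take $X_{\rm noise}=-t\overline U\overline V^\top$ with small $t>0$. The balanced factors of $X^*+X_{\rm noise}$ are then feasible and globally optimal, and they give ratio one. ∎

### 4.2. Results for Gaussian Matrix Sensing

The losses in Theorem 3.3 are chosen adversarially. For $q=r=1$, Gaussian measurements do just as much harm.

**Theorem 4.2.** For every integer $k\ge1$ and $p\in(0,1)$ there are $c_0,C_0>0$, depending only on $k$ and $p$, with the following property. Let $X^*$ have rank one, unit Frobenius norm, at most $k$ nonzero rows and at most $k$ nonzero columns. Consider (2.1) with loss (2.4), $q=1$ and $\gamma=1/2$.

(a) If $C_0d\le n\le c_0d^3/\alpha^4$, then with probability at least $1-p$ some local minimizer satisfies $\langle UV^\top,X^*\rangle=0$.

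(b) If $n\ge C_0\max\{d,d^3/\alpha^4\}$, then with probability at least $1-p$ every local minimizer satisfies $UV^\top=X^*$.

**Remark 4.3.** Without the constraint, or with any $q\ge2$, the landscape is benign with high probability once $n\ge Cd$. For $n\ge d^2$, one can even find $X^*$ by solving a linear system. For fixed $k$ and $\rho$, adding the correct prior $\|Z\|_{2,1}\le\alpha$ nevertheless creates spurious local minima until $n$ is of order $d^3$.

## 5. Conclusions and Future Work

Among mixed-norm constraints, a dimension-free landscape guarantee holds exactly for $q\ge2$. Below this exponent, the single quantity $\theta$ governs both the tolerable conditioning and the sensitivity to noise.

Our results concern the existence of spurious minima, and do not say how often an algorithm finds them. The exact constants remain open, as do the Gaussian thresholds for $r>1$ and for $1<q<2$.

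## A. Proof of Theorem 3.3

The point $\widehat Z$ spends the whole budget on rows where the truth vanishes. Moving an amount $t$ to the true support gains $O(t^2)$ but costs order $t^q$.

Put $m=r\lfloor d/(2r)\rfloor\ge d/4$. After permuting rows and columns, the last $m$ rows and columns of $X^*$ vanish. Split these $m$ indices into $r$ equal groups, with normalized indicator vectors $w_1,\dots,w_r$. Define

$$P=\sum_jw_jw_j^\top,\qquad s=\frac{\alpha^2(2m)^{1-2/q}}{2r},\qquad\widehat U=\widehat V=\sqrt s\,[w_1,\dots,w_r].$$

Then $\|\widehat Z\|_{2,q}=\alpha$, $\widehat U\widehat V^\top=sP$, $\langle P,X^*\rangle=0$ and $\sqrt r\,s\le\zeta\|X^*\|$.

We claim that $\widehat Z$ is a local minimizer whenever

$$\mathcal F(X)=\tfrac12\|X-\beta P\|^2+\langle X,X^*\rangle\,a(X)+\text{const},\qquad s<\beta<3s,\tag{A.1}$$

with $a$ affine. The balancing term is nonnegative and vanishes at $\widehat Z$, so it can be ignored.

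Let $Z$ be feasible and close to $\widehat Z$. Let $t$ be the $\ell_{2,q}$ norm of the rows of $Z$ outside the support of $\widehat Z$, and put $x_j=(\|U^\top w_j\|+\|V^\top w_j\|)/2$. The triangle and Hölder inequalities give

$$\sum_jx_j\le\tfrac12\sqrt{r/m}\,(2m)^{1-1/q}(\alpha^q-t^q)^{1/q}\le r\sqrt s\Big(1-\frac{t^q}{q\alpha^q}\Big).$$

We have $w_j^\top UV^\top w_j\le x_j^2<\beta$. Since $\beta<3s$, the function $x\mapsto(\beta-x^2)^2$ is convex near $\sqrt s$. Its tangent line there gives

$$\tfrac12\|UV^\top-\beta P\|^2\ge\tfrac12\sum_j(\beta-x_j^2)^2\ge\frac r2(\beta-s)^2+\frac{2rs(\beta-s)}{q\alpha^q}\,t^q .$$

The first term on the right is the value of the left side at $\widehat Z$. Moreover, $|\langle UV^\top,X^*\rangle|\le\|X^*\|t^2$. Since $q<2$, the term in $t^q$ dominates for small $t$, which proves the claim.

For (a), choose $\beta\in(s,3s)$ with $\beta\sqrt r\le\delta\|X^*\|$, and let

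$$\mathcal F(X)=\tfrac12\|X-X^*\|^2+\frac\beta{\|X^*\|^2}\langle X-X^*,X^*\rangle\langle X-X^*,P\rangle .$$

This loss has the form (A.1), and its Hessian eigenvalues are $1$ and $1\pm\beta\sqrt r/\|X^*\|$.

For (b), take $X_{\rm noise}=2sP$. Then (2.3) has the form (A.1) with $\beta=2s$. ∎

## B. Proofs of Theorem 3.4 and Proposition 3.7

We first find a direction of negative curvature, using only the convexity of the feasible set. We then modify it into a critical direction along which the constraint has little curvature.

### B.1. Lifting

Dividing the objective by $(L+\mu)/2$, we may assume $\mu=1-\delta$, $L=1+\delta$ and $\gamma=1/2$. Let $Z$ be a local minimizer, and put

$$Y=Z^*,\quad J=\mathrm{diag}(I_d,-I_d),\quad E=ZZ^\top-YY^\top,\quad\Phi=\mathcal F-\tfrac12\|\cdot-X^*\|^2.$$

Since $Y^\top JY=0$, computing $\mathrm{tr}(EJEJ)$ in two ways gives

$$\|E\|^2-4\|UV^\top-X^*\|^2=\|Z^\top JZ\|^2-2\|Y^\top JZ\|^2.$$

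Hence $g:=2\mathcal G=\frac14\|E\|^2+\frac12\|Y^\top JZ\|^2+2\Phi(UV^\top)$, and

$$\nabla g=(E+JYY^\top J+W)Z,\qquad W=2\begin{bmatrix}0&\nabla\Phi(UV^\top)\\ \nabla\Phi(UV^\top)^\top&0\end{bmatrix}.\tag{B.1}$$

Let $K$ have rank at most $2r$. By Condition 3.1, the restriction of $\Phi$ to the span of $UV^\top$, $X^*$ and $K$ has Hessian of norm at most $\delta$. Therefore

$$|\langle\nabla\Phi(UV^\top),K\rangle|\le(\delta\|UV^\top-X^*\|+\sqrt{2r}\,\epsilon)\|K\|.$$

Since $\|UV^\top-X^*\|\le\|E\|/\sqrt2$, every $2d\times2d$ matrix $K'$ of rank at most $r$ satisfies

$$|\langle W,K'\rangle|\le\omega\|K'\|,\qquad\omega:=2\delta\|E\|+4\sqrt r\,\epsilon.\tag{B.2}$$

Differentiating twice, and using $(\frac12+\delta)\|\Delta Z^\top+Z\Delta^\top\|^2\le6\|\Delta Z^\top\|^2$, we obtain

$$\nabla^2g[\Delta,\Delta]\le\langle E,\Delta\Delta^\top\rangle+\omega\|\Delta\|_{S_4}^2+\|Y^\top J\Delta\|^2+6\|\Delta Z^\top\|^2.\tag{B.3}$$

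We will prove that, for an absolute constant $c_1>0$,

$$\omega\ge c_1\theta\|E\|.\tag{B.4}$$

If $\delta\le c_1\theta/4$, this gives $\|E\|\le8\sqrt r\epsilon/(c_1\theta)$, and Theorem 3.4 follows.

There is nothing to prove if $E=0$. Otherwise divide $Z,Y,\alpha$ by $\|E\|^{1/2}$, and replace $\mathcal F(X)$ by $\mathcal F(\|E\|X)/\|E\|^2$. This preserves $\delta$, $\rho$ and $\omega/\|E\|$. **From now on we assume $\|E\|=1$ and $\omega\le\theta$**, since (B.4) is immediate when $\omega>\theta$.

### B.2. Projection onto the convex hull of the solutions

Let $O$ minimize $\|YO-Z\|$ over $\|O\|_{\rm op}\le1$. Absorbing the orthogonal polar factor of $O$ into $Y$, we may assume $0\preceq O\preceq I$. Put

$$D=YO-Z,\qquad H=Y(I-O),\qquad Y^\pm=Z+D\pm H,\qquad\tau=\langle\nabla g,D\rangle .$$

Thus $Y^+=Y$ and $Y^-=Y(2O-I)$. Every contraction is a convex combination of orthogonal matrices, so both $Y^+$ and $Y^-$ are feasible. First-order optimality gives

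$$|\langle\nabla g,H\rangle|\le\tau.\tag{B.5}$$

With $N=Y(I-O^2)Y^\top\succeq0$, we also have

$$E=-N-(ZD^\top+DZ^\top+DD^\top).\tag{B.6}$$

**Lemma B.1.** The following bounds hold:

$$\tau\le\omega^2/4,\qquad\|DZ^\top\|\le\omega,\qquad\|D\|_{S_4}^2\le\omega,$$
$$\|H\|_{S_4}\le2,\qquad\|HZ^\top\|\le5\sqrt\omega,\qquad\|E+HH^\top\|\le9\sqrt\omega .$$

*Proof.* Let $T=-Y^\top D$. The optimality of $O$ says that $O$ maximizes $\langle T,\cdot\rangle$ over contractions. So $Ob=a$ for every pair $(a,b)$ of left and right singular vectors of $T$ with nonzero singular value. Since $0\preceq O\preceq I$, this forces $a=b$. Thus $T\succeq0$ and $OT=T$. It follows that

$$Z^\top D=-T-D^\top D,\qquad D^\top YY^\top=-T(Z+D)^\top,\qquad ND=0 .$$

The first two identities give

$$\langle EZ,D\rangle=-\|DZ^\top\|^2-\langle T,T+D^\top D\rangle\le-\|DZ^\top\|^2 .$$

Also $\langle JYY^\top JZ,D\rangle=-\|Y^\top JZ\|^2\le0$. By (B.1), (B.2) and (B.5),

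$$0\le\tau\le\omega\|DZ^\top\|-\|DZ^\top\|^2,$$

which proves the first two bounds. Since $Z^\top D$ is symmetric,

$$\|D^\top D\|^2\le\|T+D^\top D\|^2=\mathrm{tr}\big((Z^\top D)^2\big)\le\|DZ^\top\|^2 .$$

This proves the third.

Now (B.6) gives $\|E+N\|\le3\omega$, so $\|N\|\le4$. Write $N=2A+HH^\top$, where $A=YO(I-O)Y^\top\succeq0$. Then $\|A\|\le2$ and $\|H\|_{S_4}\le2$. Moreover, $HZ^\top=A-HD^\top$ with $\|HD^\top\|\le2\sqrt\omega$, so $\|HZ^\top\|\le4$. Using $Y^\top JH=0$ and $ND=0$, we find

$$-\omega^2/4\le\langle\nabla g,H\rangle=\langle E+W,HZ^\top\rangle\le-\langle N,A\rangle+16\omega\le-2\|A\|^2+16\omega .$$

Thus $\|A\|\le3\sqrt\omega$, and the last two bounds follow. ∎

*Proof of Proposition 3.7.* Lemma B.1 uses only $\omega\le1$ and the fact that the feasible set is convex and contains all rotations of $Z^*$. Here $\omega=0$. If $E\ne0$, the lemma gives $D=0$, $HZ^\top=0$, $E=-HH^\top$ and $\langle\nabla g,H\rangle=0$. The segment from $Z$ to $Z+H=Y$ is feasible, while (B.3) gives $\nabla^2g[H,H]\le-1$. This contradicts local minimality. ∎

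### B.3. A critical direction

If $\|Z\|_{2,q}<\alpha$, then $0\le\nabla^2g[H,H]\le-1+C\sqrt\omega$ by (B.3) and Lemma B.1. This proves (B.4). We therefore assume $\|Z\|_{2,q}=\alpha$.

The Karush–Kuhn–Tucker conditions take the following form. Subscripts denote rows.

- For $q<\infty$, put $\psi(z)=\|z\|^q/q$. There are $\lambda\ge0$ and $\xi_i\in\partial\psi(z_i)$ with $(\nabla g)_i=-\lambda\xi_i$. Set $\Lambda_i=\lambda\|z_i\|^{q-2}$ on nonzero rows. On zero rows, set $\Lambda_i=\lambda$ if $q=2$ and $\Lambda_i=0$ otherwise.
- For $q=\infty$, we have $(\nabla g)_i=-\Lambda_iz_i$, where $\Lambda_i\ge0$ vanishes unless $\|z_i\|=\alpha$.

Put $\hat z_i=z_i/\|z_i\|$, with $\hat z_i=0$ on zero rows. The constraint contributes to the Lagrangian Hessian the positive semidefinite form

$$\mathcal Q(\Delta)=\sum_i\Lambda_i\big(\|\Delta_i\|^2+(q-2)\langle\hat z_i,\Delta_i\rangle^2\big),$$

where the second term is omitted for $q=\infty$.

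For $q<\infty$, call $\Delta$ *admissible* if $\langle\nabla g,\Delta\rangle=0$ and, when $q<2$, it vanishes on the zero rows of $Z$. For $q=\infty$, call $\Delta$ admissible if $\langle z_i,\Delta_i\rangle=0$ whenever $\|z_i\|=\alpha$. Then

$$\nabla^2g[\Delta,\Delta]+\mathcal Q(\Delta)\ge0\quad\text{for all admissible }\Delta.\tag{B.7}$$

To see this, freeze the zero rows when $q<2$. The constraints are then $C^2$ near $Z$, their active gradients are linearly independent, and $\Delta$ or $-\Delta$ lies in the critical cone. So (B.7) is the second-order necessary condition (Nocedal & Wright, 2006, Theorem 12.5).

Let $y_i$ and $y_i^\pm$ be the rows of $Y$ and $Y^\pm$. Define $\mathcal B=\{i:\|y_i\|>2\|z_i\|\}$ if $q<2$, and $\mathcal B=\emptyset$ if $q\ge2$.

**Lemma B.2.** There are diagonal contractions $T_1,T_2$, with $T_2$ supported on $\mathcal B$, such that $\Delta^0=H+T_1D-T_2H$ is admissible and $\mathcal Q(\Delta^0)\le24\tau$.

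*Proof.* Suppose first that $q=\infty$. On an active row, $\|y_i^\pm\|\le\|z_i\|$ gives

$$\|D_i\pm H_i\|^2\le-2\langle z_i,D_i\pm H_i\rangle .$$

Hence $|\langle z_i,H_i\rangle|\le-\langle z_i,D_i\rangle$, and some $t_i\in[-1,1]$ makes $H_i+t_iD_i$ orthogonal to $z_i$. Adding the two displayed inequalities gives

$$\|H_i+t_iD_i\|^2\le2\|H_i\|^2+2\|D_i\|^2\le-4\langle z_i,D_i\rangle.$$

Taking $t_i=0$ on the other rows, we obtain $\mathcal Q(\Delta^0)\le4\tau$.

Now let $q<\infty$, and define the Bregman divergences

$$B_i^\pm=\psi(y_i^\pm)-\psi(z_i)-\langle\xi_i,y_i^\pm-z_i\rangle\ge0 .$$

Since $\sum_i\psi(y_i^\pm)\le\sum_i\psi(z_i)$, we have

$$\lambda\sum_i(B_i^++B_i^-)\le2\tau.\tag{B.8}$$

We will construct $\Delta^+$ and $\Delta^-$ such that $\langle\nabla g,\Delta^\pm\rangle\ge0$, $\mathcal Q(\Delta^\pm)\le24\tau$, and both $\Delta^+$ and $-\Delta^-$ have the form $H+T_1D-T_2H$. For $q<2$ they will also vanish on the zero rows of $Z$. Some convex combination of $\Delta^+$ and $-\Delta^-$ is then orthogonal to $\nabla g$, and it satisfies the lemma because $\mathcal Q$ is convex.

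*Case $1\le q<2$.* Set $\Delta_i^\pm=y_i^\pm-z_i$ if $\|y_i^\pm\|\le2\|z_i\|$, and $\Delta_i^\pm=0$ otherwise. These matrices vanish on the zero rows of $Z$. They have the required form because $\|y_i^-\|\le\|y_i\|$. Each row of $Z+\Delta^\pm$ has norm at most $\|y_i^\pm\|$, so $Z+\Delta^\pm$ is feasible and $\langle\nabla g,\Delta^\pm\rangle\ge0$.

Consider a retained row with $z_i\ne0$. By homogeneity, take $\|z_i\|=1$. Put $\ell=\|y_i^\pm\|\le2$ and $x=\langle y_i^\pm,z_i\rangle$. The second derivative of $\ell^q/q$ is at least $(q-1)/2$ on $(0,2]$, so

$$B_i^\pm\ge(\ell-x)+\tfrac{q-1}4(\ell-1)^2 .$$

The contribution of this row to $\mathcal Q$ is $\lambda$ times

$$\ell^2-x^2+(q-1)(x-1)^2\le4(\ell-x)+2(\ell-x)^2+2(q-1)(\ell-1)^2\le12B_i^\pm .$$

By (B.8), $\mathcal Q(\Delta^\pm)\le24\tau$.

*Case $2\le q<\infty$.* On zero rows of $Z$, set $\Delta_i^\pm=y_i^\pm$. Such a row contributes at most $2\lambda B_i^\pm$ to $\mathcal Q$.

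On any other row, again take $\|z_i\|=1$, and put

$$u^\pm=\langle z_i,D_i\pm H_i\rangle,\qquad m^\pm=\max\{u^\pm,-1/q\}.$$

Choose $\Delta_i^\pm$ on the segment $\{\pm H_i+tD_i:|t|\le1\}$ so that

$$\langle z_i,\Delta_i^\pm\rangle=\max\{u^\pm,\min(-1/q,-u^\mp)\}.$$

This is possible because the value lies between the endpoint values $u^\pm$ and $-u^\mp$. The value is at most $m^\pm$, and its modulus is at most $\max(|m^+|,|m^-|)$.

Convexity and nonnegativity of $\psi$ give $m^\pm\le\psi(y_i^\pm)-\psi(z_i)$. Hence $\langle\xi_i,\Delta_i^\pm\rangle\le\psi(y_i^\pm)-\psi(z_i)$, and this also holds on zero rows. Summing over $i$ gives $\langle\nabla g,\Delta^\pm\rangle\ge0$.

Next, the inequality $(\ell^q-1)/q\ge(\ell^2-1)/2$ gives $B_i^\pm\ge\frac12\|D_i\pm H_i\|^2$. We also have $B_i^\pm\ge\varphi(u^\pm)$, where $\varphi(u)=(|1+u|^q-1)/q-u$. This convex function has its minimum value $0$ at $u=0$, and $\varphi''\ge(q-1)/e$ on $[-1/q,\infty)$. Therefore $B_i^\pm\ge\frac{q-1}{2e}(m^\pm)^2$. Combining these bounds,

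$$\|\Delta_i^\pm\|^2+(q-2)\langle z_i,\Delta_i^\pm\rangle^2\le(2+2e)\max(B_i^+,B_i^-).$$

By (B.8), $\mathcal Q(\Delta^\pm)\le16\tau$. ∎

The dimension enters only through the next estimate.

**Lemma B.3.** $\sum_{i\in\mathcal B}\|y_i\|^2\le16\omega/\theta$.

*Proof.* We may assume $q<2$. By (B.6), $E_{ii}\le-2(DZ^\top)_{ii}$. The nuclear norm of $DZ^\top$ is at most $\sqrt r\omega$, so $\sum_i(E_{ii})_+\le2\sqrt r\omega$. Subadditivity of $t^{q/2}$ and Hölder's inequality give

$$S:=\sum_i(\|z_i\|^q-\|y_i\|^q)_+\le\sum_i(E_{ii})_+^{q/2}\le(2d)^{1-q/2}(2\sqrt r\omega)^{q/2}.$$

Since the constraint is active,

$$S=(\rho^q-1)\sum_i\|y_i\|^q+\sum_i(\|y_i\|^q-\|z_i\|^q)_+\ge\frac{\rho^q}2\sum_{i\in\mathcal B}\|y_i\|^q .$$

Thus $\sum_{i\in\mathcal B}\|y_i\|^2\le(2S/\rho^q)^{2/q}\le16\sqrt r\,d^{2/q-1}\omega/\rho^2\le16\omega/\theta$. ∎

### B.4. Restoring balance

The row-by-row changes in Lemma B.2 may make $\|Y^\top J\Delta^0\|$ large when $X^*$ is ill conditioned. We repair this by rotating $U$ and $V$ in opposite directions.

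We use the following result of Davies (1988). For any positive numbers $\sigma_1,\dots,\sigma_r$, entrywise multiplication by $(\sigma_k-\sigma_l)/(\sigma_k+\sigma_l)$ is bounded in the $S_4$ norm by an absolute constant.

**Lemma B.4.** For every $\Xi_0\in\mathbb R^{2d\times r}$ there is a skew-symmetric $\Omega$ such that $\Xi=\Xi_0+JZ\Omega$ satisfies

$$\|\Xi Z^\top\|^2+\|Z^\top J\Xi\|^2\le2\|\Xi_0Z^\top\|^2,\qquad\|Z\Omega\|_{S_4}\le C\|\Xi_0\|_{S_4}.$$

*Proof.* After a common right rotation of $Z$ and $\Xi_0$, write $Z=Q\Sigma^{1/2}$ with $\Sigma=\mathrm{diag}(\sigma_k)$. Here the columns of $Q$ with $\sigma_k>0$ are orthonormal, and the others are zero. Put $\Gamma=Q^\top J\Xi_0$ and

$$\Omega_{kl}=\frac{\sqrt{\sigma_l}\,\Gamma_{lk}-\sqrt{\sigma_k}\,\Gamma_{kl}}{\sigma_k+\sigma_l},$$

with $0/0=0$. Then $Z^\top J\Xi=\Sigma^{1/2}\Gamma+\Sigma\Omega$ is symmetric, so

$$2\|\Xi Z^\top\|^2+2\|Z^\top J\Xi\|^2=\|J\Xi Z^\top+Z\Xi^\top J\|^2=\|J\Xi_0Z^\top+Z\Xi_0^\top J\|^2 .$$

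This gives the first bound.

For the second, suppose that all $\sigma_k$ are positive. Then

$$(\Sigma^{1/2}\Omega)_{kl}=\frac{\sqrt{\sigma_k\sigma_l}}{\sigma_k+\sigma_l}\Gamma_{lk}-\frac12\Big(1+\frac{\sigma_k-\sigma_l}{\sigma_k+\sigma_l}\Big)\Gamma_{kl}.$$

The first multiplier is a positive semidefinite matrix with diagonal $1/2$, so it has norm $1/2$ on $S_4$. The second is bounded by Davies's theorem. Finally, $\|\Gamma\|_{S_4}\le\|\Xi_0\|_{S_4}$.

If some $\sigma_k$ vanish, replace $\sigma$ by $\sigma+t$, keep $\Gamma$ fixed, and let $t\downarrow0$. The limit is $\Sigma^{1/2}\Omega$, because row $k$ of $\Gamma$ vanishes when $\sigma_k=0$. ∎

### B.5. Proof of (B.4)

Put $\eta=\sqrt{\omega/\theta}$, so that $\sqrt\omega\le\eta\le1$. Let $\Xi_0=T_1D-T_2H$ be given by Lemma B.2. Since $\|H_i\|\le\|y_i\|$, Lemmas B.1 and B.3 give

$$\|\Xi_0\|_{S_4}\le5\eta,\qquad\|\Xi_0Z^\top\|\le6\eta.$$

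Take $\Omega$ and $\Xi$ from Lemma B.4, and set $\Delta=H+\Xi=\Delta^0+JZ\Omega$.

Row $i$ of $JZ\Omega$ is orthogonal to $z_i$, and it vanishes when $z_i=0$. So $\Delta$ is admissible. By (B.1) and (B.2),

$$\mathcal Q(JZ\Omega)=-\langle\nabla g,Z\Omega\Omega^\top\rangle\le-\langle E+W,Z\Omega\Omega^\top Z^\top\rangle\le2\|Z\Omega\|_{S_4}^2 .$$

Hence $\mathcal Q(\Delta)\le2\mathcal Q(\Delta^0)+2\mathcal Q(JZ\Omega)\le C\eta^2$.

Lemmas B.1 and B.4 also give $\|\Delta Z^\top\|\le C\eta$ and $\|E+\Delta\Delta^\top\|\le C\eta$. Since $Y=Z+D+H$,

$$\|Y^\top J\Delta\|=\|Y^\top J\Xi\|\le\|Z^\top J\Xi\|+\|D+H\|_{S_4}\|\Xi\|_{S_4}\le C\eta .$$

Substituting these bounds into (B.3) and (B.7) yields $0\le-1+C\eta$. Thus $\omega\ge\theta/C^2$, which proves (B.4) and Theorem 3.4. ∎

## C. Proof of Theorem 4.2

We use the standard Gaussian restricted isometry bound (see Candès & Plan, 2011). If $0<\delta<1$ and $n\ge C\delta^{-2}d$, then with probability at least $1-2e^{-c\delta^2n}$, every $X$ of rank at most six satisfies

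$$\Big|\frac1n\sum_l\langle A_l,X\rangle^2-\|X\|^2\Big|\le\delta\|X\|^2 .$$

Since $\|Z^*\|_{2,1}^2\le4k$, we have $\theta\ge\min\{1,\alpha^2/(4kd)\}$. Part (b) follows from Theorem 3.4, with $\delta$ a small multiple of $\theta$.

For (a), we minimize $\mathcal G$ over factors that vanish on the true support. We show that the resulting Lagrange multiplier exceeds the gradient on that support, so the point remains a local minimizer of the full problem.

**Setup.** Assume that $X^*$ is supported on the top-left $k\times k$ block, and put $m=d-k$. Let $B_l$ be the bottom-right $m\times m$ block of $A_l$, and let $b_l=\langle A_l,X^*\rangle$.

Restrict both factors to their last $m$ coordinates, and write $z=(u,v)\in\mathbb R^{2m}$. The objective becomes

$$\mathcal G_0(z)=\mathcal G_0(0)-\sigma u^\top Gv+R(z),\qquad R(z)=\frac1{2n}\sum_l(u^\top B_lv)^2+\frac18(\|u\|^2-\|v\|^2)^2 .$$

Here $\sigma=\|b\|/n$, and $G=\sum_lb_lB_l/\|b\|$ is a standard Gaussian matrix.

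Choose $K>0$ with $4ke^{-K^2/2}\le p/2$. Put $\kappa^2=\mathbb E(|h|-K)_+^2$ for $h\sim N(0,1)$, and let $\nu=\kappa/1200$. For a small $\xi>0$, define

$$\mathcal T=\{x\in\mathbb R^m:\|x\|\le1,\ \|x\|_1\le2\xi\sqrt m\},\qquad j=\lfloor\xi^4m/144\rfloor .$$

Every point of $\mathcal T$ is within $2\sqrt\xi$ of a $\lceil\xi m\rceil$-sparse vector in the unit ball. So for large $m$, every subset of $\mathcal T$ contains a $6\sqrt\xi$-net of size at most $e^{C\xi\log(1/\xi)m}$. Fix $\xi$ so small that these are $\nu$-nets of size at most $e^{\nu^2m}$.

Since $\alpha\ge2$, the hypothesis of (a) implies $d^2\ge16C_0/c_0$. By taking $c_0$ small, we may therefore assume that $m$ is as large as needed and that $\alpha^4n\le j^3$.

The following events depend only on $(b_l,B_l)_l$. For large $m$ and $C_0$, they hold together with probability at least $1-p/2$.

1. $\sigma\ge1/(2\sqrt n)$, $\|G\|_{\rm op}\le3\sqrt m$, and the top-left $j\times j$ block of $G$ has spectral norm at least $\sqrt j$.
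2. For all $z$, we have $\frac1{16}\|z\|^4\le R(z)\le\frac3{16}\|z\|^4$ and $\|\nabla_uR(z)\|\le2\|z\|^2\|u\|$. The gradient bound also holds with $v$ in place of $u$.
3. $x^\top Gy\le9\nu\sqrt m$ for all $x,y\in\mathcal T$.
4. For every unit vector $x\in\mathcal T$, both $Gx$ and $G^\top x$ have Euclidean distance at least $\kappa\sqrt m/4$ from the cube $[-K,K]^m$.

Event 1 consists of standard Gaussian estimates. Event 2 follows from restricted isometry with constant $1/2$ and the Cauchy–Schwarz inequality.

For event 3, the bound $3\nu\sqrt m$ holds on all pairs of net points, except with probability $e^{2\nu^2m-9\nu^2m/2}$. Passing from the net to $\mathcal T$ adds at most $6\nu\sqrt m$.

For event 4, fix a unit vector $x$. The distance is a 1-Lipschitz function of the standard Gaussian vector $Gx$, with second moment $\kappa^2m$. For large $m$, it therefore exceeds $\kappa\sqrt m/2$ except with probability $e^{-\kappa^2m/32}$. Take a union bound over a net. Passing to all unit vectors in $\mathcal T$ loses at most $3\nu\sqrt m$. The same argument applies to $G^\top$.

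We now work on these events. Let $\hat z=(u,v)$ minimize $\mathcal G_0$ over $\|z\|_1\le\alpha$, chosen as a measurable function of $(b_l,B_l)_l$. Put $t=\|\hat z\|^2$.

**Step 1: the minimizer is approximately sparse and small.** Let $t_0=\alpha^2/(2j)$. Since $\alpha^4n\le j^3$, we have $t_0\le\sigma\sqrt j$.

Multiplying the top singular vectors of the $j\times j$ block by $\sqrt{t_0/2}$ gives a feasible point. At that point,

$$\mathcal G_0-\mathcal G_0(0)\le-\tfrac12t_0\sigma\sqrt j+\tfrac3{16}t_0^2\le-\tfrac14t_0\sigma\sqrt j .$$

On the other hand, $\mathcal G_0(\hat z)-\mathcal G_0(0)\ge-\frac32t\sigma\sqrt m$. Hence $t\ge\alpha^2/(12\sqrt{jm})>0$, and

$$\|\hat z\|_1\le\alpha\le\xi\sqrt{mt}.\tag{C.1}$$

In particular, $u/\sqrt t$ and $v/\sqrt t$ lie in $\mathcal T$. Since $\mathcal G_0(\hat z)\le\mathcal G_0(0)$, events 2 and 3 give $t^2/16\le9\nu\sigma t\sqrt m$. That is,

$$t\le144\nu\sigma\sqrt m.\tag{C.2}$$

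**Step 2: the multiplier is large.** Put $\lambda=\|\nabla\mathcal G_0(\hat z)\|_\infty$. We claim that

$$\lambda>K\sigma\max(\|u\|,\|v\|).\tag{C.3}$$

By symmetry, assume $\|v\|\ge\|u\|$. Then $v/\|v\|\in\mathcal T$ by (C.1). We have $\sigma Gv=\nabla_uR-\nabla_u\mathcal G_0$. If (C.3) failed, then by event 2 and (C.2) the distance from $Gv/\|v\|$ to $[-K,K]^m$ would be at most

$$2t/\sigma\le288\nu\sqrt m<\kappa\sqrt m/4 .$$

This contradicts event 4, so (C.3) holds. First-order optimality on the $\ell_1$ ball now gives $\langle\nabla\mathcal G_0(\hat z),\hat z\rangle=-\lambda\alpha$ and $\|\hat z\|_1=\alpha$.

**Step 3: the gradient on the true support is smaller.** Pad $u$ and $v$ with $k$ leading zeros. The residuals $e_l=\langle A_l,uv^\top\rangle-b_l$ satisfy $\|e\|\le\|b\|$, because $\mathcal G_0(\hat z)\le\mathcal G_0(0)$. For $i\le k$,

$$\partial_{u_i}\mathcal G=\frac1n\sum_le_l\sum_{i'>k}(A_l)_{ii'}v_{i'}.$$

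The entries $(A_l)_{ii'}$ in this sum are independent of $(b_l,B_l)_l$. So, conditionally, this derivative is a centered Gaussian with standard deviation $\|e\|\|v\|/n\le\sigma\|v\|$. The analogous statement holds for $\partial_{v_i}\mathcal G$.

By (C.3), all these $2k$ derivatives have modulus strictly below $\lambda$, except with conditional probability at most $4ke^{-K^2/2}\le p/2$.

**Step 4: local minimality.** Choose $\lambda'<\lambda$ strictly larger than these $2k$ moduli. Let $(z',z)$ be a feasible point near $(0,\hat z)$, where $z'$ collects the $2k$ support coordinates. By continuity of the gradient,

$$\mathcal G(z',z)\ge\mathcal G_0(z)-\lambda'\|z'\|_1 .$$

The radial derivative $\langle\nabla\mathcal G_0(z),z\rangle/\|z\|_1$ is continuous near $\hat z$, and equals $-\lambda$ at $\hat z$. Integrating it from $z$ to $\alpha z/\|z\|_1$ gives

$$\mathcal G_0(z)\ge\mathcal G_0(\alpha z/\|z\|_1)+\lambda'(\alpha-\|z\|_1)\ge\mathcal G_0(\hat z)+\lambda'\|z'\|_1 .$$

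Thus $\mathcal G(z',z)\ge\mathcal G(0,\hat z)$, so $(0,\hat z)$ is a local minimizer. Its product $uv^\top$ has support disjoint from that of $X^*$, which proves (a). ∎
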